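# Implicit Regularization of Self-Distillation with Temperature: Support Vector Maximization and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated self-distillation is the Bregman proximal point algorithm with a Kullback-Leibler (KL) divergence between predictions. On separable data, its implicit bias is known for linear classifiers with linearly independent samples at temperature $\tau=1$. Distillation, however, is usually run at $\tau>1$. We show that above unit temperature the algorithm increases the number of support vectors, where gradient descent increases the margin. For every homogeneous semialgebraic network, including bias-free ReLU networks of any depth and width, a smoothed count of support vectors is monotone up to a vanishing error once the data are separated. Each margin either becomes asymptotically equal to an explicit level, which depends on neither the data nor the network, or escapes above it. For linear classifiers we determine the limits completely, for every separable dataset, number of classes, stepsize and teacher. The direction always converges, and the possible limits are exactly the centers of the bounded faces of the margin polyhedron. A face of dimension $k$ attracts a set of teachers of codimension $k$. Thus every vertex is stable, and almost every teacher leads to a classifier whose set of support vectors cannot be enlarged. Below unit temperature the picture changes: the loss decays doubly exponentially, a confident teacher is almost frozen, and every separating direction is a limit.

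## 1 Introduction

In self-distillation, a model is retrained on the labels while being held close to its previous predictions (Furlanello et al., 2018). These predictions are first softened by dividing the logits by a temperature $\tau$ (Hinton et al., 2015). Each round is then a step of the Bregman proximal point algorithm (BPPA), and the temperature selects the divergence. On separable data the loss has no minimizer, so the divergence can decide which classifier is learned.

Anonymous (2027) studies this question for binary linear classifiers. With $\tau=1$ and linearly independent samples, that paper shows that BPPA converges in direction to the minimum-norm interpolator of the labels. Logit matching, the formal limit $\tau\to\infty$, gives the same direction. The case of more samples than parameters is left open there, and neither temperature nor nonlinear models are analyzed. When the margins cannot all be made equal, the algorithm has to compromise, and we ask:

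**Q1:** *Which quantity does self-distillation improve, if not the margin?*

**Q2:** *Which classifiers can it reach, and how does the answer depend on the temperature?*

**The main difficulty and our approach.** Margin analyses of mirror methods use the fact that the mirror image of the iterate diverges, so that accumulated gradients erase the initialization. For the KL divergence between predictions, the mirror image tends to zero. At $\tau=1$ with the cross-entropy loss it does so along a straight line, and with independent samples the logits decouple. We have neither simplification. Instead we measure the margins from a moving level $\tau m_t\sim\frac{\tau}{\tau-1}\log t$. In this frame a round is exactly a proximal step on an energy that is a negative multiple of a smoothed count of the margins at that level (Proposition 3.1). Moving the frame adds energy, and we use semialgebraic geometry to show that the total amount added is finite. Our contributions are as follows.

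First, for $\tau>1$ and any homogeneous semialgebraic network, the smoothed count is almost monotone and converges to an integer. The margins that it counts become equal up to an additive $o(1)$ (Theorem 3.3). No overparameterization or rank condition is needed. This answers **Q1**.

Second, for linear classifiers and $\tau>1$, we prove convergence in direction from every teacher, list all limits, and find the dimension of each basin of attraction (Theorem 4.2). It follows that no finite temperature $\tau>1$ reproduces the bias of logit matching in general, and that the algorithm fits noise features that the maximum-margin classifier ignores.

Third, for $\tau<1$ the finite set of limits is replaced by the whole cone of separators (Theorem 5.1). The last two results answer **Q2** for linear classifiers.

**Relation to prior work.** Gradient descent maximizes the margin of linear classifiers (Soudry et al., 2018). On homogeneous networks it increases a smoothed margin (Lyu & Li, 2020), and gradient flow converges in direction (Ji & Telgarsky, 2020). Our smoothed count plays the role of the smoothed margin, and we borrow from these works the use of the radial direction and of tame geometry. Results on mirror methods (Sun et al., 2023; Pesme et al., 2024; Jacobs & Montúfar, 2026) give margin maximization for potentials on the parameters. Pesme et al. assume that the gradient of the potential diverges, whereas ours is bounded. The results closest to ours are those of Anonymous (2027) and, for natural gradient flow, Kerekes et al. (2021). Both identify the limit at unit temperature under a full row rank condition.

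Repeated distillation is best understood for the squared loss (Mobahi et al., 2020; Borup & Andersen, 2021). Work on classification includes one round of linear distillation (Phuong & Lampert, 2019), label noise at unit temperature (Das & Sanghavi, 2023), and Gaussian mixtures (Takanami et al., 2025). Hsu et al. (2021) show that high dimension can make every sample a support vector. In our setting the algorithm creates support vectors in any dimension.

## 2 Problem Setup

**Notation.** Norms are Euclidean, and scalar functions act on vectors componentwise. The vector $\mathbf 1_I$ is the indicator of a set $I$. Constants $c,C>0$ do not depend on $t$ and may change from line to line.

Consider $n$ samples $(x_i,y_i)$ with $K$ classes, and a model with logits $\Phi(\theta;x)\in\mathbb R^K$, where $\theta\in\mathbb R^d$. There are $N=n(K-1)$ *margins*, indexed by the pairs $j=(i,k)$ with $k\ne y_i$:
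$$s_j(\theta)=\Phi_{y_i}(\theta;x_i)-\Phi_k(\theta;x_i).$$
Define
$$H(s)=\sum_{i}\log\Big(1+\sum_{k\neq y_i}e^{-s_{ik}}\Big),\qquad q(s)=-\nabla H(s).$$
The vector $q(s)$ lists the predicted probabilities of the wrong classes. The Bregman divergence $D_H(s,s')$ is the sum over samples of $\mathrm{KL}(\text{prediction at }s'\,\|\,\text{prediction at }s)$.

The loss $\mathcal L(s)$ is either the cross-entropy $H(s)$ or the exponential loss $\sum_je^{-s_j}$, and we write $\tilde q=-\nabla\mathcal L$. Given a teacher $\theta_0$, a stepsize $\eta>0$ and a temperature $\tau>0$, self-distillation is
$$\theta_{t+1}\in\operatorname*{argmin}_\theta\ \mathcal L(s(\theta))+\frac{\tau^2}{2\eta}D_H\Big(\frac{s(\theta)}\tau,\frac{s(\theta_t)}\tau\Big).\tag{1}$$
Put $w_t=s(\theta_t)/\tau$, $L_t=\mathcal L(s(\theta_t))$ and $\kappa=2\eta/\tau$. Up to a positive factor, the objective in (1) is $\Psi_t(s(\theta)/\tau)$, where
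$$\Psi_t(w)=D_H(w,w_t)+\frac\kappa\tau\mathcal L(\tau w),\qquad\nabla\Psi_t(w)=q(w_t)-q(w)-\kappa\,\tilde q(\tau w).\tag{2}$$

**Condition 1 (Homogeneous model).** *The map $s$ is locally Lipschitz, semialgebraic, and positively homogeneous of some positive degree.*

This covers linear classifiers and bias-free networks built from linear or convolutional layers, ReLU-type activations and pooling. We write $\partial$ for the Clarke subdifferential. We do not require (1) to be solved globally.

**Condition 2 (Inner solver).** *For every $t$:*

*(i) $0\in\sum_j\nu_j\,\partial s_j(\theta_{t+1})$, where $\nu=\nabla\Psi_t(w_{t+1})$;*

*(ii) $\Psi_t(w_{t+1})\le\Psi_t(\lambda w_t)$ for all $\lambda\ge1$.*

In words, the student is a stationary point that is at least as good as every scaled-up copy of its teacher. Global minimizers qualify. So does any stationary point reached by descent from the best such copy.

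For $\tau>1$ and $t\geq 1$ we use the *level* and the *normalized stepsize*
$$m_t=\frac{\log((\tau-1)\kappa t)}{\tau-1},\qquad\varepsilon_t=\kappa e^{-(\tau-1)m_{t+1}}=\frac1{(\tau-1)(t+1)}.$$
The increment $\delta_t=m_{t+1}-m_t$ satisfies $0\le\delta_t-\varepsilon_t=O(\varepsilon_t^2)$. The vector $h_t=w_t-m_t\mathbf 1$ lists the *heights* of the margins above the level.

## 3 Above Unit Temperature: Support Vectors of Homogeneous Networks

### 3.1 A Hidden Energy

Let $\tau>1$ and define
$$E(m,w)=\frac{e^{\tau m}}\tau\mathcal L(\tau w)-e^mH(w).$$

**Proposition 3.1 (Energy identity).** *Define $w_t^\circ$ by $q(w_t^\circ)=q(w_t)/(1+\varepsilon_t)$. Up to a term that does not depend on $w$,*
$$\frac{e^{m_{t+1}}}{\varepsilon_t}\Psi_t(w)=E(m_{t+1},w)+\frac{1+\varepsilon_t}{\varepsilon_t}\,e^{m_{t+1}}D_H(w,w_t^\circ).\tag{3}$$

*Proof.* By (2) and the definition of $\varepsilon_t$, the two sides have the same gradient. □

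To leading order, $w_t^\circ=w_t+\delta_t\mathbf 1$. This point has the same heights at time $t+1$ as $w_t$ has at time $t$. A round is therefore a proximal step on $E$ in the heights. Also to leading order, $E$ is $-(1-1/\tau)$ times the following quantity.

**Definition 3.2 (Smoothed support count).**
$$S_t=\sum_{j=1}^N\frac{\tau e^{-h_{t,j}}-e^{-\tau h_{t,j}}}{\tau-1}.$$

Each summand attains its maximum $1$ at height $0$. It tends to $0$ as the height tends to $+\infty$, and to $-\infty$ as the height tends to $-\infty$.

### 3.2 Monotonicity and Equalization

**Theorem 3.3 (Homogeneous networks).** *Assume Conditions 1 and 2, $\tau>1$, and $L_{t_0}<\log2$ for some $t_0$. There is a nonempty set $I\subset[N]$ such that:*

*(1) (monotonicity) $S_{t'}\ge S_t-C(\log t)^{-c}$ for all large $t$ and all $t'\ge t$, and $S_t\to|I|$;*

*(2) (equalization) $s_j(\theta_t)-\tau m_t\to0$ for $j\in I$, and $s_j(\theta_t)-\tau m_t\to+\infty$ for $j\notin I$;*

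*(3) (loss) $L_t\sim|I|\,((\tau-1)\kappa t)^{-\tau/(\tau-1)}$;*

*(4) (independent gradients) if for all large $t$ the inclusion $0\in\sum_j\nu_j\partial s_j(\theta_t)$ forces $\nu=0$, then $I=[N]$.*

We call $I$ the *support set*. The hypothesis $L_{t_0}<\log 2$ is a separation assumption of the kind used by Lyu & Li (2020).

**Proof idea.** The model may be unable to realize $w_t^\circ$, but it can realize $(m_{t+1}/m_t)w_t$. Comparing with this point shows that a round adds energy at most of order $\varepsilon_t(\Omega_t/m_t+1/m_t^2)$. Here $\Omega_t\ge0$ is small only if every height is near $0$ or very large. Since $\sum_t\varepsilon_t/m_t=\infty$, boundedness of $\Omega_t$ is not enough. Near any point, however, a semialgebraic set is almost a cone with apex at that point, and this lets the model contract the heights toward zero. As a result $\Omega_t$ is controlled by the length of the previous step, and the dissipation absorbs the added energy (Appendix B).

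Part (2) is much stronger than equality of normalized margins. Under gradient descent on generic linear data, the support margins differ in the limit by logarithms of ratios of dual multipliers (Soudry et al., 2018). At $\tau=1$ they keep offsets inherited from the teacher (Anonymous, 2027, Theorem 5.3). For $\tau>1$ the offsets vanish. Under (4), the prediction on each training sample becomes uniform across the wrong classes, so repeated distillation erases the teacher's ranking of those classes.

## 4 Linear Classifiers: All Limits and Their Basins

Now let $s(\theta)=Z\theta$, where $Z\in\mathbb R^{N\times d}$ has rows $z_j^\top$, and solve (1) exactly. Only the component of $\theta$ in the row space of $Z$ enters (1). We restrict to that space and assume $\operatorname{rank}Z=d$. Separability means that the *margin polyhedron*
$$P=\{u:Zu\ge\mathbf 1\}$$
is nonempty. We make no other assumption on the data.

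For a nonempty face $F$ of $P$, let $I(F)$ be the set of constraints that are tight on all of $F$. The vertices are exactly the faces for which $I(F)$ is maximal under inclusion.

**Definition 4.1 (Center of a bounded face).** *Start from the affine hull $A$ of $F$. While $A$ is not a point, let $J$ be the set of $j$ for which $\langle z_j,\cdot\rangle$ is not constant on $A$, and replace $A$ by the affine hull of*
$$\operatorname*{argmax}_{u\in A}\ \min_{j\in J}\,\langle z_j,u\rangle .$$
*The final point is the center $c_F$.*

The procedure is well defined and terminates (Appendix C), and a vertex is its own center. This lexicographic construction is classical. It gives the nucleolus of Schmeidler (1969) and the centroid of Cominetti & San Martín (1994).

**Theorem 4.2 (Classification for $\tau>1$).** *Let the data be separable, $\tau>1$ and $\eta>0$.*

*(1) (convergence) For every teacher $\theta_0$, the support set is $I(F)$ for a bounded face $F$ of $P$, and*
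$$\theta_t=\frac\tau{\tau-1}\,c_F\log t+O(1).$$
*If $F$ is a vertex $v$, then $\theta_t-\tau m_tv\to0$.*

*(2) (basins) For every bounded face $F$, the set $\mathcal B_F$ of teachers that lead to $F$ is nonempty and has Hausdorff dimension $d-\dim F$.*

*(3) (stability) The basin of every vertex is open, and these basins together have full Lebesgue measure.*

The set of limit directions is thus finite, and it is the same for all $\tau>1$ and all $\eta>0$. When $N=d$, the only bounded face is $Z^{-1}\mathbf 1$, the label interpolator of Anonymous (2027).

**Proof idea.** The rescaled mirror image $p_t=e^{m_t}Z^\top q(w_t)$ tends to $\sum_{j\in I}z_j$ by Theorem 3.3. Near this point, and with time measured by $m_t$, the iteration contracts at rate $\tau-1$ along the span of the support vectors. It expands at rate $1$ along the orthogonal complement. This gives (2) and (3). An orbit can converge despite the expansion only if its unstable component is exponentially small. The remaining margins must then balance each other, one level after another, which produces Definition 4.1 (Appendix C).

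In particular, a maximum-margin classifier, in any norm, attracts a set of teachers of positive measure if and only if its support vectors span $\mathbb R^d$.

**Example 4.3 (High temperature is not logit matching).** Take $z_1=(1,0)$, $z_2=(B,1)$ and $z_3=(2B,-\frac12)$ with $B\ge3$. The point $(1,0)$ minimizes both $\|u\|$ and $\|Zu\|$ over $P$. It is therefore the limit direction of gradient descent. It is also the limit of logit matching with the exponential loss and $\theta_0=0$ (Anonymous, 2027, Proposition F.2). Its $\ell_2$-margin is $1$.

The bounded faces of $P$ are the vertices $(1,1-B)$ and $(1,4B-2)$ and the edge between them, whose center is $(1,2B/3)$. For every finite $\tau>1$ and every teacher, the limiting $\ell_2$-margin is therefore at most $3/(2B)$.

The difference also shows in the test error.

**Corollary 4.4 (Noise features are fitted).** *Consider binary data in $\mathbb R^d$, $d\ge2$, where $z=yx$ equals $(1,0)$ or $(2,\xi)$ with probability $\frac12$ each, and $\xi\sim\mathcal N(0,I_{d-1})$. Let $n\ge4d$. With probability at least $1-3e^{-d/2}$, the maximum $\ell_2$-margin classifier has test error $0$, while for every $\tau>1$ and almost every teacher the limit of self-distillation has test error at least $(d/n)^{C}$, for an absolute constant $C$.*

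## 5 Below Unit Temperature: The Teacher Is Kept

**Theorem 5.1 (Classification for $\tau<1$).** *In the setting of Section 4, let $0<\tau<1$ and $\eta>0$.*

*(1) (convergence) For every teacher there is $u=u(\theta_0)$ with $Zu>0$ and $\theta_t=\tau^{-t}u+O(1)$. Hence $L_t=\exp(-\Theta(\tau^{-t}))$.*

*(2) (freezing) There is $C_*$, independent of $\theta_0$, such that $\|u(\theta_0)-\theta_0\|\le C_*$ whenever $L_0<\log2$.*

*(3) (all limits) Every strictly separating direction is the limit direction for some teacher.*

**Proof idea.** Up to bounded factors, the optimality condition matches the weights $e^{-w_{t,j}}$ with the weights $e^{-\tau w_{t+1,j}}$. Weighted least-squares solutions are bounded uniformly in the weights, so $\tau\theta_{t+1}-\theta_t$ is bounded (Appendix D).

For comparison, the critical case $\tau=1$ with the cross-entropy loss reduces to known structure. There (2) gives $Z^\top q(Z\theta_t)=(1+2\eta)^{-t}Z^\top q(Z\theta_0)$, the familiar straight line in mean coordinates (see, e.g., Sharon & Kuhnle, 2026). The iterates thus lie on a penalty path for the linear program $\min_{u\in P}\langle q(Z\theta_0),Zu\rangle$, of the kind studied by Cominetti & San Martín (1994).

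## 6 Conclusion

For **Q1**, self-distillation above unit temperature increases a smoothed number of support vectors and makes their margins equal, on any homogeneous semialgebraic network. For **Q2**, the limits of linear classifiers change at $\tau=1$. Below it they fill the cone of separators. Above it they are the centers of the bounded faces of the margin polyhedron, and exactly the vertices are stable. Two questions remain open: a rule that predicts the vertex from the teacher, and convergence in direction for nonlinear networks under Conditions 1 and 2.

## A Tools

**Tails.** Let $s\ge0$ and $\mu=\min_js_j$. The following facts are immediate from the formulas.

- Both $q_j(s)$ and $\tilde q_j(s)$ lie in $[e^{-s_j}/K,\,e^{-s_j}]$ and equal $(1+O(e^{-\mu}))e^{-s_j}$.
- Both $H(s)$ and $\mathcal L(s)$ are of order $e^{-\mu}$ and equal $(1+O(e^{-\mu}))\sum_je^{-s_j}$.
- $\nabla^2H(s)\preceq\operatorname{diag}(e^{-s})$.

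**Scalar divergence.** Let $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. This function is homogeneous of degree one and is at least $(\sqrt a-\sqrt b)^2$. Writing each KL divergence as a sum of $\mathrm{kl}$ terms and dropping the correct classes gives
$$D_H(w,w')\ge\sum_j\mathrm{kl}(q_j(w'),q_j(w))\ge\big\|\sqrt{q(w)}-\sqrt{q(w')}\big\|^2.\tag{4}$$

**Lemma A.1.** *If $a,b\in(0,B]$ and $\Delta=\mathrm{kl}(a,b)\le1$, then*
$$|a-b|\,(1+|\log b|)\le C_B\big(b^{1/4}\Delta^{1/2}+\Delta^{3/4}\big).$$

*Proof.* If $a\le4b$, then $|a-b|\le(\sqrt a+\sqrt b)\sqrt\Delta\le3\sqrt{b\Delta}$, and $b^{1/4}(1+|\log b|)$ is bounded.

If $a>4b$, then $\Delta\ge ca\log(a/b)\ge ca$. The left side is at most $a(1+|\log a|)+a\log(a/b)\le Ca^{3/4}+C\Delta\le C\Delta^{3/4}$. □

**Semialgebraic facts.** We use quantifier elimination, semialgebraic choice and Puiseux expansions (Bochnak et al., 1998). A semialgebraic function $f$ on $(0,r_0)$ is $C^1$ near $0$ and satisfies $r|f'(r)|\le C|f(r)|$ there. If $f$ is bounded, it has a limit at $0$ and $rf'(r)\to0$. If that limit is $0$, then $|f(r)|\le r^\alpha$ near $0$ for some $\alpha>0$.

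For a locally Lipschitz semialgebraic function $f$, the graph of $\partial f$ is semialgebraic. Along any absolutely continuous curve $\theta(r)$, for almost every $r$,
$$(f\circ\theta)'(r)=\langle\zeta,\theta'(r)\rangle\quad\text{for all }\zeta\in\partial f(\theta(r))\tag{5}$$
(Davis et al., 2020, Theorem 5.8).

**Lemma A.2 (Stewart, 1989; Todd, 1990).** *If $Z$ has full column rank, there is $\chi<\infty$ such that $\|DZ(Z^\top DZ)^{-1}\|\le\chi$ for every positive diagonal matrix $D$. In particular, $\|DZx\|\le\chi\|Z^\top DZx\|$ for all $x$.*

## B Proofs in Section 3

**Reading guide.** Lemma B.1 locates the smallest margin. Lemma B.2 bounds the energy added in one round. Lemmas B.3 and B.4 compare that energy with the dissipation. Throughout, the hypotheses of Theorem 3.3 hold and $t$ is large.

**Lemma B.1 (The level).** $\min_jh_{t,j}=O(1)$.

*Proof.* Condition 2(ii) with $\lambda=1$ gives
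$$D_H(w_{t+1},w_t)\le\frac\kappa\tau(L_t-L_{t+1}).\tag{6}$$
So $L_t$ is nonincreasing. For $t\ge t_0$, the number $\mu_t=\min_jw_{t,j}$ is bounded below by a positive constant, and $L_t\asymp e^{-\tau\mu_t}$.

*Lower bound on the decrease.* For $b\in[0,1]$ put $\tilde w=(1+b/\mu_t)w_t\ge w_t+b\mathbf 1$. The tail bounds give $\mathcal L(\tau\tilde w)\le(1-cb)L_t$ and
$$D_H(\tilde w,w_t)\le\frac{b^2}2\sum_je^{-w_{t,j}}(w_{t,j}/\mu_t)^2\le Cb^2L_t^{1/\tau}.$$
Condition 2(ii) yields $L_t-L_{t+1}\ge cbL_t-Cb^2L_t^{1/\tau}$. Taking $b$ to be a small multiple of $L_t^{1-1/\tau}$ gives $L_t-L_{t+1}\ge cL_t^{2-1/\tau}$.

*Upper bound on the decrease.* Regard $\mathcal L(\tau w)$ as a function of $\zeta=\sqrt{q(w)}$, through $e^{-w_{ik}}=\zeta_{ik}^2/(1-\|\zeta_i\|^2)$. On the convex set where $\|\zeta_i\|^2\le1-1/K$ for all $i$, its gradient has norm at most $C\|\zeta\|^{2\tau-1}$. Both iterates lie in this set and satisfy $\|\zeta\|\le CL_t^{1/(2\tau)}$. By (4) and (6),
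$$L_t-L_{t+1}\le CL_t^{1-1/(2\tau)}(L_t-L_{t+1})^{1/2}.$$

Hence $L_t-L_{t+1}\asymp L_t^{2-1/\tau}$. It follows that $L_t\to0$ and $L_{t+1}/L_t\to1$, and that the increments of $L_t^{-(1-1/\tau)}$ lie between two positive constants. Therefore $e^{(\tau-1)\mu_t}\asymp t$. □

Define
$$\phi(h)=e^{-h}-e^{-\tau h},\qquad\Omega_t=\sum_jh_{t,j}\,\phi(h_{t,j})\ge0,\qquad E_t=E(m_t,w_t).$$
Define the *speed* $\sigma_t\ge0$ by
$$\varepsilon_t^2\sigma_t^2=(1+\varepsilon_t)e^{m_{t+1}}D_H(w_{t+1},w_t^\circ).$$
By Lemma B.1, $\Omega_t$ and $E_t$ are bounded, and
$$E_t=-(1-1/\tau)S_t+O(e^{-m_t}).\tag{7}$$
When $h=w-m\mathbf 1$ is bounded below, the tail bounds also give
$$\frac{\partial E}{\partial m}=-\sum_j\phi(h_j)+O(e^{-m}),\qquad\frac{\partial E}{\partial w_j}=\phi(h_j)+O(e^{-m-h_j}).\tag{8}$$

**Lemma B.2 (Energy balance).** $E_{t+1}+\varepsilon_t\sigma_t^2\le E_t+C\varepsilon_t\big(\Omega_t/m_t+1/m_t^2\big)$.

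*Proof.* Let $\tilde w=(m_{t+1}/m_t)w_t$. By (3) and Condition 2(ii),
$$E_{t+1}+\varepsilon_t\sigma_t^2\le E(m_{t+1},\tilde w)+\frac{1+\varepsilon_t}{\varepsilon_t}e^{m_{t+1}}D_H(\tilde w,w_t^\circ).\tag{9}$$

*The divergence term.* Put $Q_i=\sum_kq_{ik}(w_t)=O(e^{-m_t})$. The definition of $w_t^\circ$ gives
$$w^\circ_{t,ik}-w_{t,ik}=\log\Big(1+\frac{\varepsilon_t}{1-Q_i}\Big)=\varepsilon_t+O(\varepsilon_t^2+\varepsilon_te^{-m_t}).$$
Also $\tilde w-w_t=\delta_t(\mathbf 1+h_t/m_t)$. Hence $|\tilde w_j-w^\circ_{t,j}|\le C\varepsilon_t(1+|h_{t,j}|)/m_t$. Both points dominate $w_t$, so $\nabla^2H\preceq\operatorname{diag}(e^{-w_t})$ on the segment between them. The last term of (9) is thus at most
$$\frac{C\varepsilon_t}{m_t^2}\sum_je^{-h_{t,j}}(1+|h_{t,j}|)^2\le\frac{C\varepsilon_t}{m_t^2}.$$

*The energy term.* For $m\in[m_t,m_{t+1}]$, the point $w(m)=(m/m_t)w_t$ has heights $h=(m/m_t)h_t$ and velocity $\mathbf 1+h/m$. By (8),
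$$\frac d{dm}E(m,w(m))=\frac1m\sum_jh_j\phi(h_j)+O(e^{-m})=\frac{\Omega_t}m+O(m^{-2}).$$
Integrating over $[m_t,m_{t+1}]$ completes the proof. □

The next lemma is the only place where we use that the model is semialgebraic.

**Lemma B.3 (Normals are almost orthogonal to the heights).** *There is $\alpha\in(0,1)$ such that the following holds for all small $r>0$. Let $v=s(\theta)$, $0\in\sum_j\nu_j\partial s_j(\theta)$ and $J\subset[N]$, and suppose that*
$$|v_j-1|\le r\ \text{ and }\ |\nu_j|\le1\quad(j\in J),\qquad|\nu_jv_j|\le r^2\quad(j\notin J).$$
*Then $\big|\sum_{j\in J}\nu_j(v_j-1)\big|\le r^{1+\alpha}$.*

*Proof.* Fix one of the finitely many sets $J$. Let $f(r)$ be the supremum of $|\sum_J\nu_j(v_j-1)|/r$ over all admissible $(\theta,\nu)$, with $f(r)=0$ if there are none. This function is semialgebraic and at most $N$, so it suffices to show that $f(r)\to0$.

Suppose not. Semialgebraic choice gives admissible semialgebraic curves $\theta(r),\nu(r)$, which are $C^1$ for small $r$, along which the quotient stays above some $c>0$. By (5), $\langle\nu(r),v'(r)\rangle=0$ for almost every small $r$.

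For $j\in J$, the function $(v_j-1)/r$ is bounded and semialgebraic, so $v_j'=(v_j-1)/r+o(1)$. For $j\notin J$, we have $|\nu_jv_j'|\le C|\nu_jv_j|/r\le Cr$. Hence $\sum_J\nu_j(v_j-1)/r=o(1)$, a contradiction. □

**Lemma B.4 (The speed controls $\Omega$).** $\Omega_{t+1}\le C\big(\sigma_t+m_{t+1}^{-\alpha/2}\big)$.

*Proof.* Since $\Omega_{t+1}$ is bounded, we may assume $\sigma_t\le1$. Write $m=m_{t+1}$, $h=h_{t+1}$ and $\varepsilon=\varepsilon_t$. The vectors $g=e^mq(w_{t+1})$ and $g^\circ=e^mq(w_t^\circ)$ are bounded, and $|\log g_j+h_j|\le\log K$. By (3),
$$\nu:=\frac{e^m}\varepsilon\nabla\Psi_t(w_{t+1})=\nabla_wE(m,w_{t+1})+\frac{1+\varepsilon}\varepsilon(g^\circ-g).$$
By (4), $\mathrm{kl}(g_j^\circ,g_j)\le\varepsilon^2\sigma_t^2$. Lemma A.1 and (8) then give
$$(1+|h_j|)\,|\nu_j-\phi(h_j)|\le C(\sigma_t+e^{-m})\big(e^{-h_j/4}+\sqrt\varepsilon\big).\tag{10}$$
In particular, $\nu$ is bounded.

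Set
$$J=\{j:h_j\le m^{\alpha/4}\},\qquad r=m^{\alpha/4-1},\qquad v=w_{t+1}/m=\mathbf 1+h/m.$$
By homogeneity, $v=s(\theta)$ for a positive multiple $\theta$ of $\theta_{t+1}$, and Condition 2(i) gives $0\in\sum_j\nu_j\partial s_j(\theta)$. For $j\in J$, Lemma B.1 gives $|v_j-1|\le r$. For $j\notin J$, (10) gives
$$|\nu_jv_j|\le C\big(e^{-m^{\alpha/4}/4}+\sqrt\varepsilon\big)\le r^2,$$
because $\varepsilon$ is exponentially small in $m$. Lemma B.3, applied to a fixed small multiple of $\nu$, yields
$$\Big|\sum_{j\in J}\nu_jh_j\Big|\le Cm\,r^{1+\alpha}\le Cm^{-\alpha/2}.$$
By (10), replacing $\nu_j$ with $\phi(h_j)$ changes this sum by at most $C(\sigma_t+e^{-m})$. The indices outside $J$ contribute at most $Ce^{-m^{\alpha/4}/2}$ to $\Omega_{t+1}$. □

### Proof of Theorem 3.3

**Step 1 (the added energy is summable).** By Lemma B.4 and Young's inequality, the error term in Lemma B.2 satisfies
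$$C\varepsilon_l\big(\Omega_l/m_l+1/m_l^2\big)\le\tfrac12\varepsilon_{l-1}\sigma_{l-1}^2+C\varepsilon_lm_l^{-1-\alpha/2}.$$
Sum Lemma B.2 over $t\le l<t'$. Use this bound for $l>t$, and $\Omega_t\le C$ for $l=t$. We obtain
$$E_{t'}+\frac12\sum_{l=t}^{t'-1}\varepsilon_l\sigma_l^2\le E_t+Cm_t^{-\alpha/2}.$$
With (7), this is the inequality in (1). Since $E_t$ is bounded, it also gives $\sum_l\varepsilon_l\sigma_l^2<\infty$.

**Step 2 (the heights converge).** Let $g_t=e^{m_t}q(w_t)=(1+o(1))e^{-h_t}$. We have $e^{m_{t+1}}q(w_t^\circ)=(1+O(\varepsilon_t^2))g_t$, so (4) gives
$$\|\sqrt{g_{t+1}}-\sqrt{g_t}\|\le\varepsilon_t\sigma_t+C\varepsilon_t^2.$$
Moreover $\sum_{l=t}^{2t}\varepsilon_l\asymp1$. By Step 1 and the Cauchy-Schwarz inequality, the total variation of $\sqrt{g_l}$ over $[t,2t+1]$ tends to $0$. Step 1 also gives $\min_{t\le l\le2t}\sigma_l\to0$, so by Lemma B.4 the minimum of $\Omega_l$ over $[t,2t+1]$ tends to $0$.

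Now $\Omega_l=\sum_j\omega(e^{-h_{l,j}})$, where $\omega(x)=(x-x^\tau)\log(1/x)$. This function is continuous and nonnegative on $[0,\infty)$ and vanishes only at $0$ and $1$. Hence the distance from $g_t$ to $\{0,1\}^N$ tends to $0$. The increments of $g_t$ also tend to $0$, so
$$g_t\to\mathbf 1_I\tag{11}$$
for some set $I$. This set is nonempty by Lemma B.1. Statements (2) and (3) and the limit $S_t\to|I|$ follow.

**Step 3 (independent gradients).** Under the hypothesis of (4), $\nabla\Psi_t(w_{t+1})=0$ for large $t$. For $j\notin I$, equations (2) and (11) then give $e^{\delta_t}g_{t,j}=(1+o(\varepsilon_t))g_{t+1,j}$. So the positive sequence $g_{t,j}$ is eventually increasing, which contradicts (11). □

## C Proofs in Section 4

**Reading guide.** We first identify the face and its center. We then linearize the iteration near each bounded face and construct its stable set by the Lyapunov-Perron method.

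For any $\tau>0$, the objective in (1) is strictly convex and coercive, so the step is well defined. The standard estimate for BPPA (Chen & Teboulle, 1993) gives, for all $\theta$,
$$L_t\le\mathcal L(Z\theta)+\frac{\tau^2D_H(Z\theta/\tau,w_0)}{2\eta t}.$$
Separability therefore gives $L_t\to0$, and Theorem 3.3 applies when $\tau>1$.

Put
$$\varphi_t=\theta_t/\tau,\qquad g_t=e^{m_t}q(w_t),\qquad f_t=e^{\tau m_t}\tilde q(\tau w_t),\qquad p_t=Z^\top g_t.$$
The optimality condition becomes
$$e^{\delta_t}p_t=p_{t+1}+\varepsilon_tZ^\top f_{t+1}.\tag{12}$$

### Proof of Theorem 4.2(1)

**Step 1 (the face).** We know that $Z_I\varphi_t-m_t\mathbf 1\to0$, where $Z_I$ consists of the rows in $I$. Dividing by $m_t$ shows that $\mathbf 1$ lies in the range of $Z_I$. Hence there are vectors $e_t\to0$ with $Z_I(\varphi_t-e_t)=m_t\mathbf 1$.

The other heights diverge, so for large $t$ the point $(\varphi_t-e_t)/m_t$ satisfies all other constraints of $P$ strictly. Thus $I=I(F)$ for a face $F$, and $\operatorname{dist}(\varphi_t,m_t\operatorname{aff}F)\to0$.

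**Step 2 (one stage of Definition 4.1).** Let $A\subset\operatorname{aff}F$ be an affine subspace of positive dimension that meets the relative interior of $F$. Let $\pi$ be the orthogonal projection onto its direction space, and put
$$J=\{j:\pi z_j\ne0\},\qquad\beta=\sup_{u\in A}\min_{j\in J}\langle z_j,u\rangle.$$
The set $J$ is nonempty because $\operatorname{rank}Z=d$. It is disjoint from $I$, so $\beta>1$.

If $\beta=\infty$, some $e$ parallel to $A$ satisfies $\langle z_j,e\rangle\ge1$ for all $j\in J$. In that case $F$ is unbounded.

If $\beta<\infty$, strict complementarity (Goldman & Tucker, 1956) gives a maximizer $\bar u$ and a probability vector $\lambda$ on $J$ with $\sum_j\lambda_j\pi z_j=0$, such that $\lambda_j>0$ exactly when $\langle z_j,\bar u\rangle=\beta$. The affine hull of the maximizers is then
$$A'=\{u\in A:\langle z_j,u\rangle=\beta\text{ whenever }\lambda_j>0\}.$$
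It has smaller dimension than $A$. It contains $\bar u$, which lies in the relative interior of $F$ because $\beta>1$. This shows that Definition 4.1 is well posed for bounded faces.

**Step 3 (the iterates follow each stage).** We claim that if $\operatorname{dist}(\varphi_t,m_tA)=O(1)$, then $\beta<\infty$ and $\operatorname{dist}(\varphi_t,m_tA')=O(1)$.

Let $b_t=\pi p_t=\sum_{j\in J}g_{t,j}\pi z_j$, which tends to $0$ by (11). For $j\in J$ we have $f_{t,j}=o(g_{t,j})$, so (12) gives
$$(1+\varepsilon_t)\|b_t\|\le\|b_{t+1}\|+o(\varepsilon_t)\sum_{j\in J}g_{t+1,j}.\tag{13}$$
If $\beta=\infty$, then $0<\sum_Jg_{t,j}\le\langle b_t,e\rangle\le C\|b_t\|$. By (13), $\|b_t\|$ is then positive and eventually nondecreasing, which contradicts $b_t\to0$. So $\beta<\infty$.

Write $\varphi_t=m_t\bar u+e_t'+O(1)$ with $e_t'$ parallel to $A$, and let $J_t=\{j\in J:\langle z_j,e_t'\rangle<0\}$. For $j\in J\setminus J_t$ we have $g_{t,j}\le Ce^{-(\beta-1)m_t}$.

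Only finitely many sets occur as $J_t$. For each of them, fix a vector parallel to $A$ whose inner product with every $z_j$ in that set is at least $1$. A multiple of one of the vectors $-e_t'$ will do. Pairing $b_t$ with the vector fixed for $J_t$ gives
$$\sum_{j\in J}g_{t,j}\le C\big(\|b_t\|+e^{-(\beta-1)m_t}\big).\tag{14}$$
Inserting (14) into (13) gives, for large $t$,
$$\|b_t\|\le\|b_{t+1}\|+\delta_te^{-(\beta-1)m_{t+1}}.$$
Summing to infinity yields $\|b_t\|\le e^{-(\beta-1)m_t}/(\beta-1)$. By (14), $w_{t,j}\ge\beta m_t-C$ for all $j\in J$.

On the other hand, $\sum_j\lambda_jw_{t,j}=\beta m_t+O(1)$. Hence $w_{t,j}=\beta m_t+O(1)$ whenever $\lambda_j>0$, which proves the claim.

**Step 4 (conclusion).** Start from $A=\operatorname{aff}F$ and apply Step 3 repeatedly. Every stage has $\beta<\infty$, so the procedure ends at a point.

A recession direction of $F$ that is parallel to $A$ translates maximizers to maximizers, so it is also parallel to $A'$. It is therefore parallel to the final point, that is, zero. Thus $F$ is bounded and $\varphi_t=m_tc_F+O(1)$. For a vertex, Step 1 gives the error $o(1)$. □

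### Proof of Theorem 4.2(2) and (3)

Fix a bounded face $F$. Put
$$I=I(F),\qquad J=[N]\setminus I,\qquad V=\operatorname{span}\{z_j:j\in I\},\qquad p_F=\sum_{j\in I}z_j,$$
so that $\dim V=d-\dim F$. Let $\pi$ be the orthogonal projection onto $V^\perp$, and write $p=p_F+a+b$ with $a\in V$ and $b\in V^\perp$.

**Step 1 (coordinates).** For a level $m$ and a point $\varphi$, define $g=e^mq(Z\varphi)$, $f=e^{\tau m}\tilde q(\tau Z\varphi)$ and $p=Z^\top g$. The map $\varphi\mapsto p$ has a negative definite Jacobian, so it is a diffeomorphism onto its image.

For large $m$, this image contains a fixed neighborhood of $p_F$. Indeed, since $F$ is bounded, no $e\ne0$ satisfies $Ze\ge0$ and $\langle p_F,e\rangle=0$. So $p_F$ is interior to the cone generated by the $z_j$. Every nearby $p$ then equals $Z^\top\lambda$ with $\lambda$ positive and bounded. For large $m$ the function $H(Z\varphi)+e^{-m}\langle\lambda,Z\varphi\rangle$ is coercive, and its minimizer is mapped to $p$.

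Let $\hat g=\exp(m\mathbf 1-Z\varphi)$. If $p$ is bounded, then so is $g$, because $\sum_jg_j\le\langle p,u\rangle$ for $u\in P$. For large $m$, $\hat g$ is then bounded too. As functions of $\hat g$ on bounded sets, $g$ and $f$ converge in $C^1$ to $\hat g$ and $\hat g^\tau$ as $m\to\infty$.

Let $\Delta$ denote the difference between two points at the same level. By the mean value theorem, $\Delta\hat g=-DZ\Delta\varphi$, where $D$ is diagonal and $D_{jj}$ lies between the two values of $\hat g_j$. Lemma A.2 gives $\|\Delta\hat g\|\le\chi\|Z^\top\Delta\hat g\|$. For large $m$, it follows that
$$\|\Delta\hat g\|\le2\chi\|\Delta p\|.\tag{15}$$
For $\bar u$ in the relative interior of $F$, the point $\varphi=m\bar u$ has $\hat g\to\mathbf 1_I$ and $p\to p_F$. So (15) shows that $\hat g\to\mathbf 1_I$ whenever $p\to p_F$ and $m\to\infty$. In the next two steps, $o(\cdot)$ refers to this joint limit.

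**Step 2 (linearization).** The derivative of $x\mapsto x^\tau$ is $\tau$ at $1$ and $0$ at $0$. Hence
$$Z^\top\Delta f=\tau Z_I^\top\Delta\hat g_I+o(\|\Delta p\|)=\tau\Delta a-\tau(\mathrm{Id}-\pi)Z_J^\top\Delta\hat g_J+o(\|\Delta p\|).$$

It remains to bound $\Delta\hat g_J$. The entries of $D$ tend to $1$ on $I$ and to $0$ on $J$. By (15),
$$\|(\mathrm{Id}-\pi)\Delta\varphi\|\le C\|Z_I\Delta\varphi\|\le C\|\Delta p\|.$$
So the vector $\zeta=-DZ\pi\Delta\varphi$ vanishes on $I$ and equals $\Delta\hat g_J+o(\|\Delta p\|)$ on $J$. Lemma A.2, applied to the restriction of $Z$ to $V^\perp$, gives
$$\|\zeta\|\le C\|\pi Z^\top\zeta\|\le C\|\Delta b\|+o(\|\Delta p\|).$$
Consequently, for a constant $C_0$ that depends only on $Z$, $F$ and $\tau$,
$$Z^\top\Delta f=\tau\Delta a+\xi+o(\|\Delta p\|),\qquad\xi\in V,\quad\|\xi\|\le C_0\|\Delta b\|.\tag{16}$$

**Step 3 (normal form).** Let $p_t$ be near $p_F$. Pairing (12) with a point of $P$ shows that $g_{t+1}$ is bounded, so $p_{t+1}=p_t+O(\varepsilon_t)$. For two such orbits, (12) and (16) give $\Delta p_{t+1}=\Delta p_t+O(\varepsilon_t\|\Delta p_t\|)$.

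Define $R_t=(R_t^a,R_t^b)$ by writing the step as
$$a_{t+1}=(1-(\tau-1)\varepsilon_t)\,a_t+\varepsilon_tR_t^a(a_t,b_t),\qquad b_{t+1}=(1+\varepsilon_t)\,b_t+\varepsilon_tR_t^b(a_t,b_t).$$
By (12) and (16),
$$\|\Delta R_t^a\|\le C_0\|\Delta b\|+o(\|\Delta p\|),\qquad\|\Delta R_t^b\|=o(\|\Delta p\|).$$
Also $R_t(0,0)\to0$, because $p_t=p_F$ implies $f_{t+1}=\mathbf 1_I+o(1)$.

Let $\ell=\frac12\min(\tau-1,1)$ and $M=\max(1,2C_0/\ell)$, and use the norm $|(a,b)|=\max(\|a\|,M\|b\|)$. Choose $\rho$ small and then $T_0$ large. For $t\ge T_0$, on the ball $|(a,b)|\le\rho$:

- $R_t$ is $\ell$-Lipschitz;
- $|R_t(0,0)|\le\ell\rho/2$;
- $\|g-\mathbf 1_I\|<1/2$.

**Step 4 (the stable set).** Fix $T\ge T_0$ and $a_T$ with $\|a_T\|\le\rho/4$. Recall that $(\tau-1)\varepsilon_t=1/(t+1)$, and that $\prod_t(1+\varepsilon_t)=\infty$. A sequence $(a_t,b_t)_{t\ge T}$ in the ball is therefore an orbit if and only if
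$$a_t=\frac Tta_T+\frac1{(\tau-1)t}\sum_{l=T}^{t-1}R_l^a(a_l,b_l),\qquad b_t=-\sum_{l\ge t}\frac{\varepsilon_l\,R_l^b(a_l,b_l)}{\prod_{i=t}^l(1+\varepsilon_i)}.$$
The weights in the second sum add up to $1$, and $|R_l|\le3\ell\rho/2$ on the ball. So the right sides map sequences in the ball to sequences in the ball. They define a $\frac12$-contraction in the supremum norm, and its unique fixed point is a Lipschitz function of $a_T$.

Let $\mathcal W_T$ be the set of points $p_T$ with $\|a_T\|\le\rho/4$ whose orbit stays in the ball. We have shown that $\mathcal W_T$ is a Lipschitz graph over a ball in $V$.

**Step 5 (conclusion).** The iteration (1) is autonomous and $m_{t+T}-m_t\to0$, so (11) also holds for orbits indexed from $T$. An orbit that stays in the ball must have support set $I$. Hence $\mathcal B_F$ contains a diffeomorphic copy of $\mathcal W_T$.

Conversely, if $\theta_0\in\mathcal B_F$, then $p_t\to p_F$, so $p_T\in\mathcal W_T$ for all large $T$. The map $\theta_0\mapsto p_T$ is a local diffeomorphism, because the two sides of (12) have negative definite Jacobians in $\varphi_t$ and $\varphi_{t+1}$ respectively. So $\mathcal B_F$ is a countable union of sets of dimension at most $\dim V$. This proves (2).

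If $F$ is a vertex, then $\mathcal W_T$ is a ball around $p_F$, and $\mathcal B_F$ is the union of the preimages of its interior. It is therefore open. The other bounded faces are finite in number and have null basins. This proves (3). □

### Proof of Corollary 4.4

By Hoeffding's inequality, with probability at least $1-2e^{-n/8}$ the sample contains $(1,0)$ and at least $d$ points of the second kind. Almost surely on this event, $\operatorname{rank}Z=d$. Every $u\in P$ has $u_1\ge1$, and $(1,0)\in P$. So $(1,0)$ is the maximum-margin classifier, and its test error is $0$.

Put $k=d-1$ and $\Lambda=\log(en/k)$. A $k\times k$ standard Gaussian matrix has norm above $2\sqrt k+x$ with probability at most $e^{-x^2/2}$ (Davidson & Szarek, 2001). Take $x=2\sqrt{k\Lambda}$ and a union bound over at most $e^{k\Lambda}$ subsets. With probability at least $1-e^{-k}$, every matrix formed by $k$ of the noise vectors has norm at most $4\sqrt{k\Lambda}$. The two failure probabilities add up to at most $3e^{-d/2}$.

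A vertex $v=(v_1,v')$ has $d$ linearly independent tight constraints, of which at least $k$ are of the second kind. For those, $|\langle v',\xi_i\rangle|=2v_1-1\ge v_1$. Hence $\|v'\|\ge v_1/(4\sqrt\Lambda)$, and the test error of $v$ is
$$\tfrac12\Pr\big(\langle v',\xi\rangle<-2v_1\big)\ge\tfrac12\Pr\big(\mathcal N(0,1)>8\sqrt\Lambda\big)\ge(d/n)^C.$$
By Theorem 4.2(3), almost every teacher leads to a vertex. □

## D Proofs in Section 5

### Proof of Theorem 5.1

**Step 1 (one round).** Suppose $L_t<\log2$. The loss is nonincreasing, so $w_t$ and $w_{t+1}$ are positive. Since $\tau<1$, the tail bounds give
$$q_j(w_t)=\lambda_je^{-w_{t,j}},\qquad q_j(w_{t+1})+\kappa\tilde q_j(\tau w_{t+1})=\lambda_j'e^{-\tau w_{t+1,j}},$$
with $\lambda_j\in[1/K,1]$ and $\lambda_j'\in[\kappa/K,1+\kappa]$.

By (2), these two vectors have the same image under $Z^\top$. Their difference is a positive diagonal matrix $D$ times the difference of their logarithms. Hence
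$$Z^\top D\big(\tau w_{t+1}-w_t-\log(\lambda'/\lambda)\big)=0,$$
that is,
$$\tau\theta_{t+1}-\theta_t=\tau(Z^\top DZ)^{-1}Z^\top D\log(\lambda'/\lambda).$$
By Lemma A.2, $\|\tau\theta_{t+1}-\theta_t\|\le C_1$, where $C_1$ depends only on $Z$, $K$, $\tau$ and $\eta$.

**Step 2 (convergence and freezing).** As noted in Appendix C, $L_t\to0$. So Step 1 applies from some $t_0$ onward, and we may take $t_0=0$ if $L_0<\log2$. The increments of $\tau^t\theta_t$ are then at most $C_1\tau^t$. Thus $\tau^t\theta_t$ converges to some $u$, and
$$\|\theta_t-\tau^{-t}u\|\le C_*:=\frac{C_1}{1-\tau}\qquad(t\ge t_0).$$
All margins tend to infinity, so $Zu>0$. This proves (1) and (2).

**Step 3 (all limits).** Let $Zv>0$. For large $R$, the closed ball of radius $C_*$ around $Rv$ consists of teachers with $L_0<\log2$. On this ball, $u(\cdot)$ is a uniform limit of continuous maps. By (2), the continuous map
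$$\theta_0\mapsto Rv+\theta_0-u(\theta_0)$$
sends the ball into itself. Brouwer's theorem gives a fixed point, and at that point $u(\theta_0)=Rv$. □
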